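\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{P_{#1}^{\perp}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
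\newcommand{\cD}{\mathcal D}
\newcommand{\sT}{\mathsf T}
\newcommand{\sF}{\mathsf F}
\newcommand{\sD}{\mathsf D}
\newcommand{\sd}{\mathsf d}
\newcommand{\sz}{\mathsf z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ex}{ex}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Multi-Frequency Rotary Self-Attention\\ at Low Temperature and Long Context:\\
All-Time Universality and Chaos on Open Sets of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without positional encoding, spherical self-attention with identity weights is
a gradient flow, and almost every input collapses to one point. We show that
query/key-only rotary position embeddings (RoPE) can replace this behavior by
arbitrary dynamics. The weights remain identity matrices, the positions are
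$1,\ldots,n$, and the dimension and frequencies are fixed. The frequencies must
satisfy an arithmetic condition, which holds for the standard base $10000$ in
every even dimension except $2,4,8,16$. Fix a tolerance and an inward-pointing
continuous vector field on a ball of any dimension. For every sufficiently
large inverse temperature, and then every sufficiently large $n$, there is an
open set of inputs on which rescaled phase differences between tokens follow an
approximate solution of that field for all time. The field is encoded only in
the input. For large inverse temperature and $n$ there is also an open set of
inputs whose trajectories all have a positive Lyapunov exponent and accumulate
at no equilibrium. In this regime almost-global convergence fails, the
topological entropy is positive, and no continuous strict Lyapunov function
exists. The proof builds a programmable network out of token clusters that
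agree in value but are spread out in key space. The open sets are specially
constructed, and nothing is claimed about random inputs.
\end{abstract}

\section{Introduction}

A deep stack of self-attention layers \citep{vaswani} can be modeled as a flow
of tokens on a sphere. With identity query, key, and value matrices and no
positional encoding, its long-time behavior is known. It is an analytic
gradient flow, so every trajectory converges, and almost every trajectory
converges to consensus at every inverse temperature $\beta\ge0$
\citep{geshkovski,criscitiello,polyanskiy}.

Rotary position embedding \citep{su} rotates queries and keys by
position-dependent angles and leaves values alone. Ye \citep{ye} formulated the
resulting spherical flow and showed that much of the classical structure
survives: the kernel is symmetric and positive, consensus is locally
attracting, and pairwise non-obtuse data synchronize. The usual energy,
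however, is no longer monotone. That paper leaves two global questions
undecided. Is there another Lyapunov function? Do arbitrary, or at least almost
all, initial data synchronize?

For standard frequencies in the usual head dimensions, low temperature, and
long contexts, we answer both questions negatively. The reason is that the flow
is then universal. Its input can encode a differential equation, and the flow
follows that equation approximately for all time while keeping the encoding
intact. Both properties survive small perturbations of every token.

Our contributions are as follows. The first two require
Assumption~\ref{ass:freq} on the frequencies, $\beta$ sufficiently large, and
$n$ sufficiently large in terms of $\beta$.

\begin{enumerate}[leftmargin=2em]
\item Every inward-pointing continuous vector field on a ball is simulated to
any prescribed tolerance, for all time, from an open set of inputs
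(Theorem~\ref{thm:universal}). The token dimension is independent of the
dimension of the ball. The thresholds for $\beta$ and $n$ depend on the field
and the tolerance.
\item On an open set of inputs, every trajectory has a positive Lyapunov
exponent and accumulates at no equilibrium (Theorem~\ref{thm:chaos}). Here the
threshold for $\beta$ depends only on the frequencies.
\item In contrast, for one rotation plane at the resonances studied in
\citep{ye}, the flow is a gradient flow for a different energy
(Proposition~\ref{prop:one-plane}).
\end{enumerate}

The starting point is a feature of the consensus kernel of \citep{ye}: tokens
with a common value have different keys. A cluster is therefore a point in
value space but an extended body in key space, and the input chooses the shape
of that body. At low temperature two bodies interact only where they nearly
touch. Each contact acts as a cable between their values, with a tension law
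determined by the local shapes. We show that networks of such cables can be
programmed. Symmetry of the kernel prevents them from exerting a net torque, so
errors could accumulate as a slow rotation and destroy the program. A periodic
feedback, itself part of the program, removes this drift.

\section{Related work and contribution boundary}

\paragraph{Attention dynamics beyond gradient flows.}
Non-convergent behavior is known when the weight matrices are changed. Mireles
James \citep{mireles} derives periodic solutions for general constant weights
and reports numerical evidence of chaos. Lin and Chang \citep{lin} prove that
rotating three-cluster states are locally attracting for non-symmetric scores
and the repulsive value matrix $-I$. Imaizumi et al.\ \citep{imaizumi} obtain
non-collapsed energy maximizers with RoPE, in a model that follows the gradient
of the RoPE energy and hence also rotates values. Blumer et al.\
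\citep{blumer} prove non-convergence for autoregressive generation, and average
over the closure of the RoPE phases as we do. Our model is exactly that of
\citep{ye}, in which every interaction is attractive and the kernel is
symmetric.

\begin{table}[t]
\centering
\caption{Comparison with the closest results.}
\small
\begin{tabular}{@{}P{0.2\linewidth}P{0.32\linewidth}P{0.4\linewidth}@{}}
\toprule
Work & Model & Conclusion\\
\midrule
Ye \citep{ye} & Identity weights, query/key RoPE & Local and regional consensus; one energy is not monotone\\
Lin and Chang \citep{lin} & Non-symmetric scores, value matrix $-I$ & Locally attracting rotating states\\
Mireles James \citep{mireles} & General weights on an ellipse & Periodic orbits; numerical chaos\\
Hsu and Lai \citep{hsu} & Random frozen Transformer, soft prompt & Approximation of functions\\
This paper & Model of \citep{ye}; Assumption~\ref{ass:freq}; large $\beta$ and $n$ & All-time simulation of vector fields, and chaos, on open sets\\
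\bottomrule
\end{tabular}
\end{table}

\paragraph{Programming through the input.}
Transformers with suitably designed or random weights can be programmed by a
prompt or an input embedding \citep{giannou,petrov,hsu,liu}. That idea is not
new here. Our system has no weights to choose and no frozen tokens. The tokens
that store the program move under the same attention as the others, and they
must remain in place over infinite depth.

\paragraph{Realization of vector fields and control.}
Realizing arbitrary dynamics within a restricted class of equations is an
established theme \citep{polacik,vakulenko,tao}, and we borrow from it the use
of fast auxiliary variables. Balanced cable tensions are the self-stresses of
rigidity theory \citep{connelly}. The quadrics in the proof of
Lemma~\ref{lem:frame} play the same role as for bipartite frameworks in
\citep{bolker}. The obstruction created by a nonholonomic constraint goes back
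to Brockett \citep{brockett}, and its removal by periodic feedback is a general
theorem of Coron \citep{coron}. We prove directly the instances of these ideas
that we need.

\section{The RoPE flow and main results}

Let $d=2r$ and identify $\R^d$ with $\mathbb C^r$, with standard basis
$e_1,\ldots,e_r$ and inner product $\ip xy=\re\sum_\ell x_\ell\bar y_\ell$. The
torus $\Tor^r$ acts coordinatewise. Token $i\in\{1,\ldots,n\}$ has rotation
$R_i=(\e^{\ii\omega_\ell i})_{\ell\le r}$, value $x_i\in\Sphere^{d-1}$, and key
$R_ix_i$. Writing $\proj x=I-xx^\top$, the flow of \citep{ye} is
\begin{equation}
\dot x_i=
\frac{\sum_j\e^{\beta\ip{R_ix_i}{R_jx_j}}\proj{x_i}x_j}
{\sum_j\e^{\beta\ip{R_ix_i}{R_jx_j}}}.
\label{eq:flow}
\end{equation}
Its time-$t$ map is denoted by $\varphi_t$.

\begin{assumption}
\label{ass:freq}
The frequencies $\omega_1>\cdots>\omega_r>0$ satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
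\item their rational span has dimension at least three and does not contain
$\pi$;
\item the numbers $\omega_\ell+\omega_{\ell'}$ for $\ell\le\ell'$ and
$\omega_\ell-\omega_{\ell'}$ for $\ell<\ell'$ are pairwise distinct.
\end{enumerate}
\end{assumption}

\begin{lemma}[Standard frequencies]
\label{lem:standard}
Assumption~\ref{ass:freq} holds for $\omega_\ell=10000^{-2(\ell-1)/d}$ whenever
$d\notin\{2,4,8,16\}$. For each even $d\ge6$ it holds for almost every
decreasing vector of positive frequencies.
\end{lemma}

\begin{theorem}[All-time universality on open sets]
\label{thm:universal}
Fix frequencies satisfying Assumption~\ref{ass:freq}. Let $B$ be the closed
unit ball of $\R^m$, let $X:B\to\R^m$ be continuous with $\ip{X(y)}y<0$ on
$\partial B$, and let $\varepsilon>0$. There is $\beta_0$ such that, for every
$\beta\ge\beta_0$ and every $n\ge n_0(\beta)$, there are a time unit $t_*>0$, a
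gain $L>0$, and token indices $i_k,j_k$ for which the readout
\begin{equation}
\Psi(x)=L\bigl(\im(x_{i_k,1}\,\bar x_{j_k,1})\bigr)_{k=1}^m
\label{eq:readout}
\end{equation}
has the following property. For each $y_0$ in the interior of $B$ there is a
nonempty open set $U\subset(\Sphere^{d-1})^n$ such that every solution of
\eqref{eq:flow} starting in $U$ admits a $C^1$ curve $y:[0,\infty)\to B$ with
$|y(0)-y_0|\le\varepsilon$ and
\begin{equation}
|y'(\tau)-X(y(\tau))|\le\varepsilon,
\qquad
|\Psi(x(t_*\tau))-y(\tau)|\le\varepsilon
\qquad\text{for all }\tau\ge0.
\label{eq:simulation}
\end{equation}
\end{theorem}

The tolerance in \eqref{eq:simulation} bounds the error in the differential
equation uniformly in time. The theorem does not say that $y$ stays close to
one exact orbit forever. Because all large $\beta$ and $n$ are allowed, one
system \eqref{eq:flow} simulates any given finite list of fields, on different
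open sets.

\begin{theorem}[Chaos on an open set]
\label{thm:chaos}
Fix frequencies satisfying Assumption~\ref{ass:freq}. There is $\beta_0$ such
that, for every $\beta\ge\beta_0$ and every $n\ge n_0(\beta)$, there are a
nonempty open set $U\subset(\Sphere^{d-1})^n$ and constants $c,\nu>0$ with
\begin{equation}
\|D\varphi_t(x)\|\ge c\,\e^{\nu t}\qquad(x\in U,\ t\ge0),
\label{eq:expansion}
\end{equation}
and no trajectory starting in $U$ accumulates at an equilibrium. The flow has
positive topological entropy, and no continuous function is strictly monotone
along all its nonconstant trajectories.
\end{theorem}

Failure of the natural energy law does not by itself produce such behavior. The
next statement covers the example $n=3$, $\omega=\pi$ used for that failure in
\citep{ye}.

\begin{proposition}[One resonant plane]
\label{prop:one-plane}
Let $d=2$, and suppose $\omega\in\pi\Z$ or $n\omega\in2\pi\Z$. For every
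$\beta\ge0$, \eqref{eq:flow} is an analytic gradient flow, and every trajectory
converges.
\end{proposition}

The next three sections state the ingredients of the two theorems, and the
appendices prove them. Assumption~\ref{ass:freq} is in force from now on.

\section{Programmable cable networks}

\subsection{The frame}

Let $G\subset\Tor^r$ be the closure of $\{R_i:i\in\Z\}$. By
Assumption~\ref{ass:freq}(i), a character $q\in\Z^r$ is trivial on $G$ exactly
when $q\cdot\omega=0$. Hence $G$ is a connected torus with $\dim G\ge3$. The
characters $1,g_\ell,\bar g_\ell$ are pairwise distinct on $G$. By (ii), so are
$1$, the products $g_\ell g_{\ell'}$ ($\ell\le\ell'$) and
$g_\ell\bar g_{\ell'}$ ($\ell<\ell'$), and their conjugates. Fix a finite
subgroup $\Gamma\subset G$ on which both statements remain true, for example
the points of order dividing a large integer.

Let $\mathfrak m\subset\bigwedge^2\R^d$ be spanned by wedges of vectors from
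two different rotation planes. We write $[\,\cdot\,]_{\mathfrak m}$ for the
orthogonal projection onto it, and $g(x\wedge y)=gx\wedge gy$.

Let $\cS$ be a set of \emph{slow nodes}, grouped into pairs $b^\pm$ of
\emph{twins}. Each node $b$ carries an element $g_b\in\Gamma$. Twins carry the
same element, and each element is carried by exactly $m+2+2\dim\mathfrak m$
pairs. Further nodes $h$, called \emph{hubs}, will carry elements $g_h\in G$.

A \emph{base point} is a vector $\rho\in\Sphere^{d-1}$ with positive real
coordinates. Put $T=\rho^\perp$, $P=\proj\rho$, and
\[
\ex(v)=v+\sqrt{1-|v|^2}\,\rho\quad(v\in T),
\qquad p_{ab}=Pg_a^{-1}g_b\rho .
\]
Node $a$ will be a cluster with value near $g_a\rho$, and $p_{ab}$ is the
direction in which node $b$ pulls it. By independence of characters, the
vectors $g_b\rho$, $b\in\cS$, span $\R^d$ and sum to zero. In particular
\begin{equation}
\sum_{b\in\cS}p_{ab}=0\qquad\text{for every node }a.
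\label{eq:balance}
\end{equation}

Displacements of the slow nodes form the space $\cU=T^{\cS}$. Define
\[
\cZ=\{(g_b^{-1}Ag_b\rho)_b:A^\top=-A\},\qquad
\cW=\{\text{constant real families}\},\qquad
\cV=(\cZ+\cW)^\perp,
\]
and $\cU_0=\{\xi:\sum_b\im\xi_b=0\}$. Thus $\cZ$ consists of rigid rotations,
and $\cW$ of common changes in the plane energies. Set
\[
w(\xi)=\frac1{|\cS|}\sum_b\re\xi_b,\qquad
\sz(\xi)=\sum_bg_b(\rho\wedge\xi_b),\qquad
z(\xi)=[\sz(\xi)]_{\mathfrak m}.
\]
We regard $w$ as the orthogonal projection onto $\cW$. Call $t\in\R^{\cS}$
\emph{balanced at $g_h$} if $\sum_bt_bp_{hb}=0$.

\begin{lemma}[Frame geometry]
\label{lem:frame}
There is a dense open set $G'\subset G$ such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\cZ^\perp=\ker\sz=\{(\sum_bt_{ab}p_{ab})_a:t_{ab}=t_{ba}\in\R\}$, and
$\cW\subset\cZ^\perp$. Constant families lie in $\cZ+\cW$ and in $\ker z$. On
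$\cU_0$ one has $\sz=z$.
\item The vectors $g(\ii e_\ell\wedge\ii e_{\ell'})$, with $g\in\Gamma$ and
$\ell<\ell'$, span $\mathfrak m$.
\item The families $(t_bp_{bh})_b$, with $g_h\in G'$ and $t$ balanced at $g_h$,
span $\cV$.
\item For each $g_h\in G'$, all $p_{hb}$ are nonzero, and the functionals
\[
\xi\mapsto\sum_bt_b\ip l{p_{hb}}\ip{l'}{\bar\xi_b}
\qquad(l,l'\in T,\ t\text{ balanced at }g_h)
\]
span the functionals on $\cU$ that vanish on constant families.
\end{enumerate}
\end{lemma}

\subsection{Tension laws}

Take two tokens with values $g_a\ex(u_a/\beta)$ and $g_b\ex(u_b/\beta)$, and
with rotations $og_a^{-1}$ and $okg_b^{-1}$ for some $o,k\in G$. Since $\rho$
is real, $\beta$ times their score is
\begin{equation}
\beta\ip{\ex(u_a/\beta)}{k\ex(u_b/\beta)}
=\beta\ip\rho{k\rho}+\ip{k\rho}{u_a+\bar u_b}+O(\beta^{-1}).
\label{eq:contact}
\end{equation}
This motivates the following definition. Let $\cK=\cK^{-1}$ be a nonempty open
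subset of $G$. A \emph{$\cK$-network} assigns to distinct nodes $a,b$ a finite
sum
\[
\sT_{ab}(v)=\sum_{k\in\cK}\mathsf m_k\e^{\ip{k\rho}v},
\qquad \mathsf m_k\ge0,\quad v\in T,
\]
with $\sT_{ba}(v)=\sT_{ab}(\bar v)$, and with $\sT_{ab}=0$ between two hubs.
The force on node $a$ is
\[
\sF_a(u)=\sum_{b\ne a}\sT_{ab}(u_a+\bar u_b)\,p_{ab}.
\]

The \emph{registers} are the functionals $\frac12\im(\xi_{b^+,1}-\xi_{b^-,1})$
of the twins with $g_{b^\pm}=1$. For slow nodes put $c_{ab}=\re p_{ab}=c_{ba}$
and $\Sigma=2\sum_{b\in\cS}c_{ab}c_{ab}^\top$. This matrix is independent of
$a$, and it is positive definite on the real vectors of $T$ because
$\Gamma\rho$ spans $\R^d$. Call a vector field on $\cU$ \emph{admissible} if it
has the form
\begin{equation}
F(\xi)=-\Sigma w(\xi)+F_1\xi+F_2(\xi),
\label{eq:admissible}
\end{equation}
where $F_1:\cU\to\cV$ is linear and vanishes on constant families, and $F_2$ is
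a $\cV$-valued polynomial in the registers.

\begin{proposition}[Programming]
\label{prop:program}
For every admissible $F$ there is a finite set of hubs with the following
property. Let $\cK$ be as above, let $\cD\subset\cU$ be a closed ball, and let
$\varepsilon_1>0$. For every sufficiently small $\kappa>0$ there are a
$\cK$-network and smooth maps $U_h:\cD\to T$ such that, at $u_b=\kappa\xi_b$
and $u_h=U_h(\xi)$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\sF_h=0$, and $\partial\sF_h/\partial u_h$ is negative definite for an
inner product on $T$ that does not depend on $\xi$;
\item $(\sF_b)_{b\in\cS}$ is within $\varepsilon_1$ of $F$ in $C^1(\cD)$.
\end{enumerate}
\end{proposition}

The order of choices matters. The hubs do not depend on $\cK$, so the network
can be laid out in key space before the width of its contacts is fixed.

\section{The torque constraint and a periodic controller}

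Symmetry of the kernel in \eqref{eq:flow} gives the exact identity
\[
\sum_i\Bigl(\sum_j\e^{\beta\ip{R_ix_i}{R_jx_j}}\Bigr)x_i\wedge\dot x_i=0.
\]
Accordingly, no admissible field moves $z$. Yet $z$ measures rotations that mix
different RoPE planes, and these are not symmetries of \eqref{eq:flow}. At the
next order $z$ drifts by the areas that the clusters sweep out. We use some
twins to sweep out areas that pull it back.

By Lemma~\ref{lem:frame}(ii), choose a basis
$\Omega_\alpha=2g_\alpha(\ii e_{\ell_\alpha}\wedge\ii e_{\ell'_\alpha})$ of
$\mathfrak m$ with $g_\alpha\in\Gamma$, and write
$z=\sum_\alpha z_\alpha\Omega_\alpha$. Use $m+2+\dim\mathfrak m$ registers as
variables $y\in\R^m$, $c=c_1+\ii c_2$, and $\hat z_\alpha$. For each $\alpha$
take a further pair of twins carrying $g_\alpha$, and let $\mathsf p_\alpha$
and $\mathsf q_\alpha$ be the components $\ell_\alpha$ and $\ell'_\alpha$ of
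$\frac12\im(\xi_{b^+}-\xi_{b^-})$.

Elements of $\cZ+\cW$ agree on twins. The variables just named are therefore
coordinates along orthogonal directions of $\cV$. Let $v$ be the remaining
component in $\cV$. Given a polynomial field $X_1$ on $\R^m$, define $F$ by
\begin{equation}
\begin{aligned}
y'&=X_1(y),& c'&=\ii c+(1-|c|^2)c,& \hat z_\alpha'&=z_\alpha-\hat z_\alpha,\\
\mathsf p_\alpha'&=c_1-c_2-\mathsf p_\alpha,&
\mathsf q_\alpha'&=\hat z_\alpha(c_1+c_2)-\mathsf q_\alpha,& v'&=-v,\\
w'&=-\Sigma w,& \sz'&=0.
\end{aligned}
\label{eq:controller}
\end{equation}
It is admissible by Lemma~\ref{lem:frame}(i). With $\phi=\arg c$, define the
defect
\[
\sd=\bigl(|c|-1,\ \hat z_\alpha-z_\alpha,\ \mathsf p_\alpha-\cos\phi,\
\mathsf q_\alpha-z_\alpha\sin\phi,\ v,\ w\bigr).
\]
Then $(y,\phi,z,\sd)$ are coordinates on $\cU_0\cap\{c\ne0\}$. The token system
will obey, for a small $\lambda>0$,
\begin{align}
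\xi'&=F(\xi)+O(\varepsilon_1),\label{eq:reduced}\\
z'&=-\lambda\Bigl[\sum_{b\in\cS}g_b\bigl((\xi_b+\theta_b\rho)\wedge F_b(\xi)\bigr)\Bigr]_{\mathfrak m}
+O(\lambda\varepsilon_1),\label{eq:drift}
\end{align}
where $F_b$ is the component of $F$ at node $b$ and the real numbers $\theta_b$
satisfy
\begin{equation}
\theta_b=O(1),\qquad
\theta_a-\theta_b=O\bigl(|\re(\xi_a-\xi_b)|+\varepsilon_1\bigr).
\label{eq:theta}
\end{equation}

\begin{lemma}[Trapping]
\label{lem:trap}
Suppose $\ip{X_1(y)}y<0$ for $|y|=1$. Let $\cD$ be a closed ball whose interior
contains $\{\xi\in\cU_0:|y|\le1,\ |z|\le1,\ |\sd|\le\frac12\}$. Consider a
curve in $\cU_0$ that satisfies \eqref{eq:reduced}--\eqref{eq:theta} while it
is in $\cD$, and starts with $|y|<1$, $|z|<1$, $|\sd|<\varepsilon_1$. If
$\varepsilon_1$ is small in terms of $F$, $\cD$, and the implied constants,
then $|y|<1$, $|z|<1$, and $|\sd|=O(\varepsilon_1)$ along the whole curve. In
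particular, the curve never reaches $\partial\cD$.
\end{lemma}

\section{Realization by consecutive tokens}

Every position $1,\ldots,n$ must be used, so the clusters have to share the
whole torus $G$ of rotations. We arrange this by running several copies of the
network, with different plane energies. The copy index is suppressed when there
is no ambiguity.

\begin{proposition}[Reduction]
\label{prop:reduction}
There is a finite set $\mathcal G$ of copies, depending only on $G$ and $\cS$,
with the following property. Give the copies distinct base points, and give each
an admissible field $F$ and a closed ball $\cD$. Let $0<\varepsilon_1<1$. For
all large $\beta$ and all $n\ge n_0(\beta)$ there exist
\begin{itemize}[leftmargin=2em]
\item numbers $\lambda,t_*>0$ and a partition of the tokens into nonempty
clusters $I_a$, one for each node of each copy;
\item for each copy, smooth functions $\xi\in\cU_0$ and $\gamma\in\Tor^r$ on an
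open set of states;
\item a smooth map $\iota$ from the product of the sets
$\cU_0\cap\operatorname{int}\cD$ into that open set, with
$\xi\circ\iota=\mathrm{id}$ and $\gamma\circ\iota=1$.
\end{itemize}
In the time $\tau=t/t_*$, the following hold until some $\xi$ reaches
$\partial\cD$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every solution starting sufficiently near a point $\iota(\xi_0)$ remains
in the open set and satisfies \eqref{eq:reduced}--\eqref{eq:theta} in each
copy, together with
\begin{equation}
x_i=\gamma g_b(\rho+\lambda\xi_b)+O(\lambda\varepsilon_1)
\qquad(i\in I_b,\ b\in\cS).
\label{eq:tokens}
\end{equation}
\item Every solution of the variational equation starting sufficiently near a
tangent vector $D\iota(\xi_0)\zeta$, $\zeta\ne0$, satisfies
\begin{equation}
\delta\xi'=DF(\xi)\,\delta\xi+O(\varepsilon_1M),\qquad
(\gamma^{-1}\delta\gamma)'=O(\varepsilon_1M).
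\label{eq:variation}
\end{equation}
Here $M(\tau)$ is the maximum of $|\delta\xi|+|\gamma^{-1}\delta\gamma|$ over
all copies and over $[0,\tau]$.
\end{enumerate}
The implied constants do not depend on $\varepsilon_1$, $\beta$, $n$, or time.
\end{proposition}

Lemma~\ref{lem:trap} shows that for the field \eqref{eq:controller} the exit
never occurs. Appendix~\ref{app:main} deduces both theorems from this.

\section{Limitations and open problems}

The construction is qualitative. We give no useful bounds on $\beta_0$, on
$n_0$, or on the size of the open sets. The simulated variables have amplitude
of order $1/\beta$, and the time unit $t_*$ is exponential in $\beta$. The
results rule out general convergence theorems in this regime, but they do not
describe typical inputs or trained models. Causal masks and finite residual
steps are not treated.

The condition $\dim G\ge3$ is used to lay out the network without crossings.
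Standard frequencies with $d=4,8,16$ are therefore left open. We also do not
know whether one fixed $\beta$ suffices for all vector fields as $n$ grows, or
how the smallest $\beta$ at which almost-global consensus fails depends on $d$.

\section{Conclusion}

RoPE lets a cluster be concentrated in value and extended in key space. Under
Assumption~\ref{ass:freq}, at low temperature and long context, this freedom
allows the input to encode an arbitrary inward-pointing vector field together
with the feedback that preserves the encoding. The locally attracting consensus
states then coexist with open sets of chaotic trajectories. A global consensus
theory for this flow must restrict the inputs, the temperature, or the context
length.

\appendix
\numberwithin{equation}{section}

\section{Structural proofs}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Write $4/r=a/r'$ in lowest terms and put $\vartheta=10^{a/r'}$, so that
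$\omega_\ell=\vartheta^{1-\ell}$. The number $\vartheta$ generates
$\mathbb Q(10^{1/r'})$, which has degree $r'$ by Eisenstein's criterion. Its
minimal polynomial is therefore $t^{r'}-10^a$. The frequencies span this field,
which does not contain $\pi$, and $r'\ge3$ unless $r\in\{1,2,4,8\}$. This
proves (i).

A failure of (ii) would give a nonzero integer polynomial vanishing at
$\vartheta$, with coefficients of absolute value at most $4$. It would be
divisible by $t^{r'}-10^a$ in $\Z[t]$, so its lowest nonzero coefficient would
be a multiple of $10$. This is impossible. For the last assertion,
$\pi,\omega_1,\ldots,\omega_r$ are rationally independent for almost every
frequency vector.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one-plane}]
Write $x_i=\e^{\ii\vartheta_i}$ and define on $\R^n$
\[
\mathcal L(\vartheta)=\sum_{i<j}\int_0^{\vartheta_i-\vartheta_j}
\e^{\beta\cos(t+\omega(i-j))}\sin t\,\mathrm dt .
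\]
If $Z_i$ is the denominator in \eqref{eq:flow}, then
$Z_i\dot\vartheta_i=-\partial_i\mathcal L$. Increasing $\vartheta_i$ by $2\pi$
changes $\mathcal L$ by $-2\pi I_1(\beta)\sum_j\sin\omega(i-j)$, where $I_1$ is
the modified Bessel function. The sum vanishes under either hypothesis. Thus
$\mathcal L$ is analytic on the torus, and \eqref{eq:flow} is its gradient flow
for the analytic metric $\sum_iZ_i\,\mathrm d\vartheta_i^2$. On a compact
manifold every trajectory of such a flow converges \citep{loj}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
In this proof put $x_a=g_a\rho$ and $v_b=g_b\xi_b$, so that
$\ip{\xi_b}{p_{ba}}=\ip{v_b}{x_a}$.

(i) We have $\xi\perp\cZ$ exactly when $\sum_b\ip{v_b}{Ax_b}=0$ for all skew
$A$, that is, when $\sz(\xi)=\sum_bx_b\wedge v_b=0$. Next, $\xi$ is orthogonal
to all the families $(\sum_bt_{ab}p_{ab})_a$ exactly when
$\ip{v_a}{x_b}+\ip{v_b}{x_a}=0$ for all $a,b$. Since the $x_b$ span, this
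forces $\sum t_av_a=0$ whenever $\sum t_ax_a=0$. Hence $v_a=Ax_a$ for a matrix
$A$, and the condition says that $A$ is skew.

The part of $\sz(\xi)$ orthogonal to $\mathfrak m$ is
$\sum_\ell\rho_\ell(\sum_b\im\xi_{b,\ell})\,e_\ell\wedge\ii e_\ell$, which
vanishes on $\cU_0$. The summand of $\mathfrak m$ belonging to planes
$\ell<\ell'$ is identified with $\mathbb C^2$ by
$se_\ell\wedge s'e_{\ell'}\mapsto(ss',s\bar s')$. The group acts on it through
the nontrivial characters $g_\ell g_{\ell'}$ and $g_\ell\bar g_{\ell'}$.
Summation over $\Gamma$ therefore annihilates $\mathfrak m$, so $z$ vanishes on
constant families. Since $\cW\subset\cU_0$, this gives $\cW\subset\ker\sz$.
Imaginary constant families lie in $\cZ$, with $A$ in the Lie algebra of
$\Tor^r$.

(ii) Under the same identification, $g(\ii e_\ell\wedge\ii e_{\ell'})$ becomes
$(-g_\ell g_{\ell'},g_\ell\bar g_{\ell'})$. These vectors span $\mathbb C^2$
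over $\R$, because the two characters and their conjugates are distinct on
$\Gamma$.

Now choose $\cS_0\subset\cS$ so that $(x_b)_{b\in\cS_0}$ is a basis of $\R^d$.
Let $G'$ consist of those $g$ for which $g\rho$ has no zero coordinate in this
basis and differs from every $\pm x_b$. Each coordinate is a nonzero analytic
function of $g$, so $G'$ is open and dense.

(iii) A vector $t$ is balanced at $g_h$ exactly when $\sum t_bx_b$ is a
multiple of $x_h$. Suppose $\xi$ is orthogonal to all the families in (iii), so
that $\sum t_b\ip{v_b}{x_h}=0$ for all such $t$ and all $g_h\in G'$. If
$\sum t_bx_b=0$, varying $g_h$ gives $\sum t_bv_b=0$. Hence $v_b=Ax_b$ for a
matrix $A$. Taking $\sum t_bx_b=x_h$ shows that $\ip{Ax}x$ vanishes on $G\rho$.
By independence of the quadratic characters, this happens exactly when
\[
\ip{Ax}x=\sum_\ell s_\ell|x_\ell|^2\quad\text{on }\R^d,
\qquad\text{with }\sum_\ell s_\ell\rho_\ell^2=0.
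\]
This is the statement $\xi\in\cZ+\cW$. The same computation gives the converse.

(iv) It suffices to show that the vectors $(t_b\ip l{p_{hb}})_b$ span the
vectors of sum zero in $\R^{\cS}$. They do have sum zero. If $s\in\R^{\cS}$ is
orthogonal to all of them, then $(s_bt_b)_b$ is balanced whenever $t$ is. Up to
scale there is one balanced vector supported on $\cS_0$, and none of its
entries on $\cS_0$ vanishes. So $s$ is constant on $\cS_0$, and we may subtract
that constant. For $b\notin\cS_0$, take a balanced $t$ supported on
$\cS_0\cup\{b\}$ with $t_b=1$. Then $s_bp_{hb}=0$, and so $s_b=0$.
\end{proof}

\section{Proof of the programming proposition}

We first design the hubs in an idealized form, and then realize them by
positive tension laws.

\subsection{Choice of the hubs}

A \emph{wiring} at $g_h\in G'$ is a family $N\in T^{\cS}$ with
$\sum_bp_{hb}\otimes N_b=0$. Wirings form a vector space, which contains the
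constant families by \eqref{eq:balance}. Define
\[
B_Nv=(\ip{N_b}v\,p_{bh})_b,
\qquad
C_N\xi=\sum_b\ip{N_b}{\bar\xi_b}\,p_{hb}.
\]
By Lemma~\ref{lem:frame}(iii), $B_N$ maps $T$ into $\cV$. The map $C_N$
vanishes on constant families. Write $\nabla_N\Xi=\Xi(\cdot+N)-\Xi$ for the
difference operator on functions of a wiring.

\emph{Linear terms.} Let $\mathcal A$ be the space of linear maps $\cU\to\cV$
that vanish on constant families. By Lemma~\ref{lem:frame}(iii)--(iv), it has a
basis of maps $\xi\mapsto\mathsf c(\xi)\mathsf b$, where
\[
\mathsf b=(t_bp_{bh})_b,\qquad
\mathsf c(\xi)=\sum_bt'_b\ip l{p_{hb}}\ip{l'}{\bar\xi_b},
\]
and $t,t'$ are balanced at the same $g_h\in G'$. Since $\dim T\ge3$, there is a
unit vector $e\in T$ orthogonal to $l$ and $l'$. Put $N=(t_be)_b$ and
$N'=(t'_bl')_b$. Then $B_Ne=\mathsf b$ and $B_{N'}e=0$, and so
\begin{equation}
\Xi(\tilde N)=\ip l{C_{\tilde N}\xi}\,B_{\tilde N}e
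\quad\text{satisfies}\quad
\nabla_N\nabla_{N'}\Xi\equiv\mathsf c(\xi)\mathsf b.
\label{eq:polar-linear}
\end{equation}
For each basis element introduce four hubs at $g_h$, with wirings $sN+s'N'$ for
$s,s'\in\{0,1\}$.

\emph{Nonlinear terms.} The linear part of $F_2$ belongs to $\mathcal A$. Write
its terms of degree at least two as a finite sum of maps
$\mathsf c(\xi)^j\mathsf b$ with $2\le j\le J$, where $J\ge2$ is fixed,
$\mathsf b$ is as above, and $\mathsf c$ is a linear combination of registers.
For such a term take $e=\ii e_2$ and $N=(t_be)_b$. Let
$N'_{b^\pm}=\mp\frac12s\,\ii e_1$ if the register of $b^\pm$ has coefficient
$s$ in $\mathsf c$, and let $N'$ vanish elsewhere. Then $N'$ is a wiring,
$B_{N'}e=0$, and $C_{N'}\xi=\mathsf c(\xi)p$ with $p=Pg_h^{-1}\rho\ne0$. For
any form $q$ of degree $j$ on $T$ and any linear map $A$ of $T$,
\begin{equation}
\Xi(\tilde N)=q(AC_{\tilde N}\xi)\,B_{\tilde N}e
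\quad\text{satisfies}\quad
\nabla_N\nabla_{N'}^j\Xi\equiv j!\,q(Ap)\,\mathsf c(\xi)^j\mathsf b.
\label{eq:polar-nonlinear}
\end{equation}
Indeed, $\Xi$ is homogeneous of degree $j+1$, so this difference is $j!$ times
the coefficient of $s(s')^j$ in $\Xi(sN+s'N')$. Introduce hubs at $g_h$ with
wirings $sN+s'N'$ for $s\in\{0,1\}$ and $s'\in\{0,\ldots,j\}$.

This completes the list of hubs and of their wirings $N^h$. It depends only on
$F$ and the frame.

\subsection{Available functions and direct cables}

Fix $\cK$, and let $\mathcal F$ be the real span of the functions
$\e^{\ip{k\rho}v}$ on $T$, for $k\in\cK$.

If an affine function on $\R^d$ vanishes on $\cK\rho$, it vanishes on $G\rho$
by analyticity, and it is zero by independence of characters. So $\mathcal F$
contains functions with any prescribed value and gradient at $0$. Choose
$f_l\in\mathcal F$, linear in $l\in T$, with $f_l(v)=\ip lv+O(|v|^2)$.

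The space $\mathcal F$ is infinite dimensional, so it contains nonzero analytic
functions vanishing to arbitrarily high order at $0$. It is closed under
differentiation. Hence for $2\le j\le J$ it contains a function
$f^{(j)}=q_j+O(|v|^{j+1})$, with $q_j$ a nonzero form of degree $j$.

All these functions are spanned by the exponentials of a finite set
$\cK_0=\cK_0^{-1}\subset\cK$. Put $E(v)=K\sum_{k\in\cK_0}\e^{\ip{k\rho}v}$,
with $K$ so large that all the functions $E+f_{N^h_b}$ and $E-f_{c_{ab}}$ have
strictly positive coefficients on $\cK_0$. The gradient $l_0$ of $E$ at $0$ is
real. Set $\tilde N^h=(l_0+N^h_b)_b$, which is again a wiring.

Cables between slow nodes will contribute the linear field
\[
(\mathsf E\xi)_a=\sum_{b\in\cS}\ip{l_0-c_{ab}}{\re\xi_a+\re\xi_b}\,p_{ab}.
\]
It takes values in $\cZ^\perp$ by Lemma~\ref{lem:frame}(i). Since
$c_{ab}=c_{ba}$ and $\sum_bc_{ab}=0$, we have
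$w(\mathsf E\xi)=-\Sigma w(\xi)$. If $\xi$ is constant, then $(\mathsf E\xi)_a$
is independent of $a$, and it is real by the symmetry $g\mapsto g^{-1}$ of
$\Gamma$. It follows that
\begin{equation}
\mathsf E+\Sigma w\in\mathcal A.
\label{eq:direct}
\end{equation}

\subsection{Ideal hubs}

We give each hub a weight $\varpi>0$ and a map $\Phi:T\to T$. The map is
linear, plus a vector multiple of $q_j$ for a hub of degree $j$. Write $B$ and
$C$ for the maps of the wiring $\tilde N^h$. The \emph{ideal output} of the hub
is $\varpi Bv(\xi)$, where
\begin{equation}
\Phi(v(\xi))+C\xi=0.
\label{eq:ideal}
\end{equation}
All approximations below are in $C^1(\cD)$.

For each nonlinear term choose $A$ close to the identity with $q_j(Ap)\ne0$.
For a hub of this term and any $\alpha\in\R$, take
\[
\Phi(v)=A^{-1}\bigl(-v+\varpi^{-1}\alpha\,q_j(v)e\bigr).
\]
For large $\varpi$, \eqref{eq:ideal} has a smooth solution
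$v=AC\xi+O(\varpi^{-1})$, along which $D\Phi$ is negative definite. The output
is
\[
\varpi BAC\xi+\alpha\,q_j(AC\xi)Be+O(\varpi^{-1}).
\]
By \eqref{eq:polar-nonlinear}, the numbers $\alpha$ can be chosen so that the
middle terms add up to the nonlinear part of $F$. Fix $\varpi$ so large that
the total remainder is less than $\varepsilon_1/3$. The first terms belong to
$\mathcal A$.

For a linear hub take $\varpi=1$ and $\Phi=-(sI+\alpha\,el^\top)^{-1}$, with
$s>0$ and $\alpha\in\R$. Because $e\perp l$, the only eigenvalue of $\Phi$ is
$-1/s$, whatever the sign of $\alpha$. So $\Phi$ is negative definite for a
suitable inner product. The output is $\alpha\ip l{C\xi}Be+O(s)$. By
\eqref{eq:polar-linear}, the linear hubs together approximate any prescribed
element of $\mathcal A$ as $s\to0$. In view of \eqref{eq:admissible} and
\eqref{eq:direct}, we can choose them so that
\begin{equation}
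\Bigl\|F(0)+\mathsf E\xi+\sum_h\varpi_hB_hv_h(\xi)-F(\xi)\Bigr\|_{C^1(\cD)}
<\tfrac23\varepsilon_1.
\label{eq:ideal-total}
\end{equation}

\subsection{Positive tension laws}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
Write $\kappa=\eta^{J+1}$. For a given hub, replace each linear form $\ip lv$
in $\Phi$ by $\eta^{-1}f_l$, and replace $q_j$ by $\eta^{-j}f^{(j)}$. The
resulting map $\Phi_\eta$ has components in $\mathcal F$, and
$\Phi_\eta(\eta v)=\Phi(v)+O(\eta)$. Here and below errors are locally uniform
in $(v,\xi)$, together with their derivatives. Choose $p_b^*\in T$ with
$\sum_b\ip{p_b^*}{\cdot}\,p_{hb}=\mathrm{id}_T$, and put
\[
\sT_{hb}=\frac\varpi\eta\bigl(E+f_{N^h_b}+\kappa\ip{p_b^*}{\Phi_\eta}\bigr).
\]
The coefficients of $\kappa\Phi_\eta$ tend to zero, so those of $\sT_{hb}$ are
positive for small $\eta$.

By \eqref{eq:balance}, the wiring condition, and the linearity of
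$l\mapsto f_l$, the function $\sum_b(E+f_{N^h_b})p_{hb}$ vanishes identically.
At $u_h=\eta v$ and $u_b=\kappa\xi_b$, Taylor expansion therefore gives
\[
\sF_h=\frac{\varpi\kappa}\eta\bigl(\Phi(v)+C\xi+O(\eta)\bigr).
\]
The implicit function theorem gives a zero $U_h=\eta(v_h+O(\eta))$ with
property (i). The force of this hub on the slow nodes is
\[
\frac\varpi\eta E(0)\,(p_{bh})_b+\varpi Bv+O(\eta).
\]
The first term lies in $\cV$, by \eqref{eq:balance} and
Lemma~\ref{lem:frame}(iii). By Lemma~\ref{lem:frame}(i) there are symmetric
$t_{ab}=O(1/\eta)$ for which $(\sum_bt_{ab}p_{ab})_a$ equals $F(0)$ minus the
sum of these first terms over all hubs.

For one ordering of each pair of slow nodes put
\[
\sT_{ab}=\kappa^{-1}(E-f_{c_{ab}})+t_{ab}E/E(0),
\]
and define $\sT_{ba}$ by conjugation. The coefficients are positive for small
$\eta$, because $\kappa/\eta\to0$. Both orderings have the same value and
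gradient at $0$, because $l_0$ and $c_{ab}$ are real. The terms of order
$\kappa^{-1}$ cancel by \eqref{eq:balance}, so these cables exert the force
$\mathsf E\xi+(\sum_bt_{ab}p_{ab})_a+O(\eta)$. Adding the hub forces and using
\eqref{eq:ideal-total} proves (ii).
\end{proof}

\section{Proof of the reduction proposition}

\subsection{Layout in key space}

Identify $G$ with a standard torus, and choose distinct points $o_b\in G$ for
$b\in\cS$. Let $\mathcal G$ be a grid subgroup, and let $\chi\ge0$ be its
tensor-product hat function, so that $\sum_{s\in\mathcal G}\chi(s^{-1}g)=1$.
Take the grid so fine that the boxes $o_b\operatorname{supp}\chi$ are disjoint
and have connected complement. This defines the set of copies.

Now fix the data of the proposition, and take the hubs of each copy from
Proposition~\ref{prop:program}. We describe one copy. Define the score deficit
$\sD(k,k')=1-\ip{k\rho}{k'\rho}$.

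Fix a nonzero $\mathsf v$ in the Lie algebra of $G$. For every ordered pair
$(a,b)$ of distinct nodes choose a short segment
$\{o_{ab}\exp(t\mathsf v):|t|\le t_1\}$. The segments are to be disjoint from
each other and from the boxes. Give the half $t\le0$ to $a$ and the half
$t\ge0$ to $b$. For each node, join the outer ends of its half-segments, and
its box if it is slow, by polygonal arcs. Since $\dim G\ge3$, general position
lets us keep these arcs disjoint from all the pieces belonging to other nodes.
Pieces of different nodes are now disjoint, except that the two halves of a
segment share the point $o_{ab}$.

Choose a small $\Delta>0$, the same for all copies. Let $t_0>0$ be the small
number for which $k_0=\exp(t_0\mathsf v)$ satisfies $\sD(1,k_0)=\Delta$, and
delete $0\le t<t_0$ from each half $t\ge0$. Node $a$ is left with a compact
connected set $Y_a$. If $\Delta$ is small enough, then:
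\begin{itemize}[leftmargin=2em]
\item $\sD\ge\Delta$ between the two remaining parts of a segment;
\item $\sD\ge3\Delta$ between all other pairs of pieces of different nodes;
\item $1-\ip{g\rho}{g'\rho'}\ge1-\ip\rho{\rho'}\ge3\Delta$ for all
$g,g'\in\Tor^r$, when $\rho,\rho'$ are base points of different copies.
\end{itemize}

Put $\Delta'=\Delta/1000$. Let $O$ be a connected symmetric open neighborhood
of $1$ such that $k_0O$ and $k_0^{-1}O$ are disjoint, and such that multiplying
the arguments of $\sD$ by elements of $O$ changes it by at most $\Delta'$.
Apply Proposition~\ref{prop:program} with $\cK=k_0O\cup k_0^{-1}O$, using one
$\kappa$ for all copies. None of these choices depends on $\beta$ or $n$. Set
\[
\sigma=\e^{-\beta\Delta},\qquad
\Lambda=\e^{\beta\Delta'}=\sigma^{-1/1000},\qquad
\lambda=\kappa/\beta,\qquad
t_*=\lambda\Lambda^4/\sigma.
\]
A quantity is \emph{negligible} if it is $O(\e^{-c\beta})$ for some $c>0$,
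uniformly in time and in $n\ge n_0(\beta)$. In this appendix, constants may
depend on the networks, except in \eqref{eq:theta} and in error terms
containing $\varepsilon_1$. A term $O(\lambda)$ is smaller than $\varepsilon_1$
once $\beta$ is large.

\subsection{Assignment of the tokens}

Using Haar probability measure on $G$, define
\[
\mu(x)=|\cS|^{-2}\iint\e^{\beta(\ip{gx}{g'x}-1)}\chi(g)\chi(g')\,\mathrm dg\,\mathrm dg'.
\]
For a unit vector $x$ the exponent is
$-\beta\sum_\ell|x_\ell|^2(1-\re g_\ell\bar g'_\ell)$, so $\mu$ is a function
of the energies $|x_\ell|^2$. Near the energies of $\rho$, Laplace's method
gives
\begin{equation}
\mu\asymp\beta^{-\dim G/2},\qquad
\frac{\partial\log\mu}{\partial|x_\ell|^2}=O(1),
\label{eq:laplace}
\end{equation}
with constants independent of the networks.

Give each node $a$ a continuous density on $Y_aO$, made of three parts.
\begin{enumerate}[leftmargin=2em]
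\item \emph{Pads.} For each ordered pair $(a,b)$, give $a$ the mass
$\mu(\rho)\Lambda^{-2}$ at $o_{ab}$. For each term of $\sT_{ab}$ with
$k\in k_0O$, give $b$ the mass
$\mathsf m_k\Lambda^{-2}\e^{\beta(\sD(1,k)-\Delta)}$ at $o_{ab}k$. The terms
with $k\in k_0^{-1}O$ are accounted for by the pair $(b,a)$. Each mass is
$O(\Lambda^{-1})$. Spread it by a rescaled bump over a ball of radius
$\beta^{-2}$.
\item \emph{Wire.} Add $\Lambda^{-5}$ times a fixed continuous nonnegative
function that is positive exactly on $Y_aO$.
\item \emph{Reservoir.} For a slow node $b$, add $|\cS|^{-1}\chi(o_b^{-1}k)$.
\end{enumerate}
A token of node $a$ in copy $s$ has \emph{label} $k$ if its rotation is
$skg_a^{-1}$. Through this relation we regard all the densities as functions of
the rotation. The reservoirs of all copies then sum to $1$. The total density
$\varrho$ of all pads and wires is uniformly negligible. Multiply each
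reservoir by $1-\varrho$. The resulting densities $f_a$ sum to $1$.

Assign each integer $i\ge1$ independently to node $a$ with probability
$f_a(R_i)$. The rotations $R_i$ equidistribute in $G$ by Weyl's theorem. By the
strong law of large numbers, almost surely
$n^{-1}\sum_{i\in I_a,\,i\le n}\delta_{R_i}$ converges weakly to
$f_a\,\mathrm dg$ for every $a$, and all labels in $I_a$ lie in $Y_aO$. Fix one
such assignment, and restrict it to $i\le n$.

\subsection{The pad forces}

For values $x,x'$ of two clusters, put
\[
\mathcal T_{ab}(x,x')=n^{-2}\sum_{i\in I_a,\,j\in I_b}\e^{\beta(\ip{R_ix}{R_jx'}-1)}.
\]
At fixed $\beta$ these functions converge in $C^1$, as $n\to\infty$, to the
corresponding integrals. Take $n_0(\beta)$ so large that the difference is less
than $\sigma^2$. For distinct nodes in one copy, let
$\mu(\rho)\Lambda^{-4}\sigma\,\sT^\beta_{ab}$ be the part of the integral that
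comes from pairs of pads at a common segment. Put $\sT^\beta_{ab}=0$ across
copies. For cluster values $\hat x=(\hat x_a)$ define
\[
\sF_a^\beta(\hat x)=\sum_{b\ne a}\sT_{ab}^\beta(\hat x_a,\hat x_b)\,\proj{\hat x_a}\hat x_b.
\]
These forces are $\Tor^r$-equivariant in each copy. By symmetry of the
tensions, in each copy
\begin{equation}
\sum_a\hat x_a\wedge\sF_a^\beta=0.
\label{eq:torque}
\end{equation}

Now let $\hat x_a=\gamma g_a\ex(u_a/\beta)$, with bounded $u_a$ and with one
$\gamma\in\Tor^r$ per copy. By \eqref{eq:contact} and the choice of the pads,
$P(\gamma g_a)^{-1}\sF^\beta_a\to\sF_a(u)$ as $\beta\to\infty$, locally
uniformly with all derivatives in $u$. The implicit function theorem gives maps
$U_h^\beta\to U_h$, with all derivatives, such that $\sF_h^\beta=0$ exactly at
$u_b=\kappa\xi_b$, $u_h=U_h^\beta(\xi)$.

For $a\ne b$, a wire paired with a pad or a wire contributes
$O(\Lambda^{-5}\cdot\Lambda^{-1}\cdot\Lambda\sigma)$ to $\mathcal T_{ab}$. All
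remaining pairs, other than pads at a common segment, contribute $O(\sigma^2)$.
Thus
\begin{equation}
\mathcal T_{ab}=\mu(\rho)\Lambda^{-4}\sigma\,(\sT^\beta_{ab}+\text{negligible})
\qquad(a\ne b).
\label{eq:tension}
\end{equation}
Pads and wires have negligible mass. Hence, by \eqref{eq:laplace},
\begin{equation}
\mathcal T_{bb}=\mu(\hat x_b)(1+\text{negligible})\quad(b\in\cS),
\qquad
\mathcal T_{hh}/\mu(\rho)\ \text{is negligible for hubs}.
\label{eq:drag}
\end{equation}

\subsection{Coordinates and cohesion of the clusters}

For a state $x$ put $W_{ij}=n^{-2}\e^{\beta(\ip{R_ix_i}{R_jx_j}-1)}$. For
$i\in I_a$ define the \emph{internal} degree and weights
\[
Z_i=\sum_{j\in I_a}W_{ij},\qquad
\mu_a=\sum_{i\in I_a}Z_i,\qquad
\pi_i=Z_i/\mu_a.
\]
Let $m_a=\sum_{i\in I_a}\pi_ix_i$ and $\hat x_a=m_a/|m_a|$. In each copy let
$\gamma$ be the coordinatewise phase of $\sum_{b\in\cS}g_b^{-1}\hat x_b$.
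Define $u$, $\xi$, and $\psi_h$ by
\[
\hat x_a=\gamma g_a\ex(u_a/\beta),\qquad
\xi_b=u_b/\kappa,\qquad
\psi_h=u_h-U^\beta_h(\xi).
\]
The choice of $\gamma$ gives $\xi\in\cU_0$. Let $\osc x$ be the largest
distance between two tokens of one cluster. The state $\iota(\xi)$ is defined
by $\osc x=0$, $\psi_h=0$, and $\gamma=1$.

Take initial data near $\iota(\xi_0)$ with $\osc x<\sigma$ and
$|\psi_h|<\sigma$. We work on the maximal interval on which
\begin{equation}
\xi\in\operatorname{int}\cD,\qquad |\psi_h|<r_0,\qquad \osc x<\sigma^{3/4}
\label{eq:bootstrap}
\end{equation}
in all copies, where $r_0$ is a small constant independent of $\beta$. We will
improve the last two bounds, so that the interval can end only when some $\xi$
reaches $\partial\cD$.

Under \eqref{eq:bootstrap}, two tokens of one copy with labels $k,k'$ have
$W_{ij}\asymp n^{-2}\e^{-\beta\sD(k,k')}$. Cover $Y_aO$ by finitely many
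nonempty open subsets, called cells, on each of which $\sD\le\Delta'$. Their
intersection graph is connected. Because of the wire, each cell and each
nonempty intersection of two cells contains at least $c\Lambda^{-5}n$ labels of
$I_a$, once $n$ is large. It follows that
\begin{equation}
c\Lambda^{-6}n^{-1}\le Z_i\le n^{-1},\qquad
Z_i^{-1}\sum_{j\notin I_a}W_{ij}\le C\Lambda^7\sigma.
\label{eq:degrees}
\end{equation}
Since $\proj{x_i}x_j=x_j-x_i+\frac12|x_i-x_j|^2x_i$, equation \eqref{eq:flow}
becomes
\begin{equation}
\dot x_i=\sum_{j\in I_a}\frac{W_{ij}}{Z_i}(x_j-x_i)
+\sum_{j\notin I_a}\frac{W_{ij}}{Z_i}\proj{x_i}x_j+O(\sigma^{3/2}).
\label{eq:split}
\end{equation}
In particular $|\dot x_i|\le C\sigma^{3/4}$, and hence
$|\dot\pi_i|\le C\beta\sigma^{3/4}\pi_i$.

\begin{lemma}[Internal mixing]
\label{lem:mixing}
Along such a trajectory, suppose that vectors $v_i$, $i\in I_a$, satisfy
$\dot v_i=\sum_{j\in I_a}Z_i^{-1}W_{ij}(v_j-v_i)+r_i$, with $|r_i|\le r_*$ on
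$[0,t]$. For large $\beta$,
\[
\osc v(t)\le\Lambda^{24}\bigl(\osc v(0)+r_*\bigr).
\]
\end{lemma}

\begin{proof}
Put $\mathcal E=\sum_{i,j\in I_a}W_{ij}|v_i-v_j|^2$, and let $v_{\mathsf B}$ be
the unweighted mean over a cell $\mathsf B$. Inside a cell
$W_{ij}\ge cn^{-2}\Lambda^{-1}$, so
\[
n^{-1}\sum_{i\in\mathsf B}|v_i-v_{\mathsf B}|^2\le C\Lambda^6\mathcal E.
\]
Averaging over an intersection gives
$|v_{\mathsf B}-v_{\mathsf B'}|^2\le C\Lambda^{11}\mathcal E$ for overlapping
cells. Write $v_\pi=\sum\pi_iv_i$ and $V^2=\sum\pi_i|v_i-v_\pi|^2$. Chaining
the cells and using $Z_i\le1/n$ gives $\mu_aV^2\le C\Lambda^{11}\mathcal E$. By
symmetry of $W$,
\[
\frac{\mathrm d}{\mathrm dt}V^2
\le-\frac{\mathcal E}{\mu_a}+C\beta\sigma^{3/4}V^2+2r_*V
\le-c\Lambda^{-11}V^2+2r_*V.
\]
Thus $V\le\osc v(0)+C\Lambda^{11}r_*$. By \eqref{eq:degrees} and $\mu_a\le1$,
we have $W_{ij}/Z_i\le C\Lambda^{12}\pi_j$. For $i,i'\in I_a$ this gives
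\[
\frac{\mathrm d}{\mathrm dt}(v_i-v_{i'})=-(v_i-v_{i'})+O(\Lambda^{12}V+r_*),
\]
and the bound follows.
\end{proof}

Applied to \eqref{eq:split}, the lemma yields
\begin{equation}
\osc x\le\Lambda^{32}\sigma,
\label{eq:cohesion}
\end{equation}
which improves the last bound in \eqref{eq:bootstrap}.

\subsection{Motion of the clusters}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}(i)]
We have $\dot m_a=\sum\pi_i\dot x_i+\sum\dot\pi_i(x_i-m_a)$. The second sum is
$O(\beta\sigma^{3/2})$. In the first, the internal terms of \eqref{eq:split}
cancel by symmetry of $W$. In the external terms, replacing tokens by their
centers changes the weights by a relative amount $O(\beta\sigma^{3/4})$. Also
$|m_a|=1+O(\sigma^{3/2})$. Hence
\[
\mu_a\frac{\mathrm d\hat x_a}{\mathrm dt}
=\sum_{b\ne a}\mathcal T_{ab}\proj{\hat x_a}\hat x_b+O(\sigma^{5/4}),
\qquad
\mu_a=\mathcal T_{aa}\bigl(1+O(\sigma^{1/2})\bigr).
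\]
By \eqref{eq:tension}, in the time $\tau$ this reads
\begin{equation}
\frac{\mu_a}{\mu(\rho)}\,\hat x_a'=\lambda\,(\sF^\beta_a+\text{negligible}).
\label{eq:centers}
\end{equation}

\emph{Hubs.} For slow nodes, \eqref{eq:centers} and \eqref{eq:drag} give
$\hat x_b'=O(\lambda)$. Therefore $\xi'=O(1)$ and
$\Theta:=\gamma^{-1}\gamma'=O(\lambda)$. For a hub, the positive number
$\nu_h=\mu_h/(\kappa\mu(\rho))$ is negligible. So the terms of $\nu_h\psi_h'$
that contain $\xi'$ or $\Theta$ are negligible, and
\begin{equation}
\nu_h\psi_h'=P(\gamma g_h)^{-1}\sF_h^\beta+\text{negligible}.
\label{eq:hub}
\end{equation}
The main term is a function of $(\xi,\psi_h)$ that vanishes at $\psi_h=0$. By
Proposition~\ref{prop:program}(i), its derivative in $\psi_h$ is uniformly
negative definite for $|\psi_h|\le r_0$, in a fixed inner product, if $r_0$ is
small. The corresponding norm of $\psi_h$ decreases whenever it exceeds a
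negligible threshold. So $\psi_h$ stays negligible, which improves the second
bound in \eqref{eq:bootstrap}.

\emph{Slow nodes.} Put
\[
V_b=\lambda^{-1}P(\gamma g_b)^{-1}\hat x_b',\qquad
1+\lambda\theta_b=\mu(\hat x_b)/\mu(\rho).
\]
The energies of $\hat x_b$ are
$\rho_\ell^2+2\lambda\rho_\ell\re\xi_{b,\ell}+O(\lambda^2)$, so
\eqref{eq:laplace} proves \eqref{eq:theta}. By \eqref{eq:centers} and
Proposition~\ref{prop:program}(ii),
\begin{equation}
V=F(\xi)+O(\varepsilon_1).
\label{eq:velocity}
\end{equation}
Differentiating the definition of $\xi$, and then using $\xi'\in\cU_0$, gives
\begin{equation}
\xi_b'=V_b-\lambda^{-1}P\Theta\ex(\lambda\xi_b),\qquad
\Theta_\ell=\ii\lambda\,\frac{\sum_b\im V_{b,\ell}}{\sum_b\re\ex(\lambda\xi_b)_\ell}.
\label{eq:gauge}
\end{equation}
The field $F$ takes values in $\ker\sz\subset\cU_0$. Hence
$\Theta=O(\lambda\varepsilon_1)$, and \eqref{eq:reduced} follows. Since $z$
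annihilates the constant family $P\Theta\rho$, we also get
$z'=z(V)+O(\lambda\varepsilon_1)$.

The hub forces are negligible because the $\psi_h$ are. By \eqref{eq:torque}
and \eqref{eq:centers}, the sum
$\sum_{b\in\cS}(1+\lambda\theta_b)\,\hat x_b\wedge\hat x_b'$ is negligible.
Tangency gives $(\gamma g_b)^{-1}\hat x_b'=\lambda(V_b+O(\lambda)\rho)$, where
the error multiplying $\rho$ is a scalar. Therefore
\[
\sum_{b\in\cS}(1+\lambda\theta_b)\,g_b\bigl((\rho+\lambda\xi_b)\wedge V_b\bigr)=O(\lambda^2).
\]
Projecting onto $\mathfrak m$ and using \eqref{eq:velocity} proves
\eqref{eq:drift}. Finally, \eqref{eq:tokens} follows from \eqref{eq:cohesion}.
\end{proof}

\subsection{The variational equation}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}(ii)]
Write $v=\delta x$. At $D\iota(\xi_0)\zeta$ we have $\osc v=0$ and
$\delta\psi_h=0$. Nearby initial data thus satisfy $\osc v<\sigma M$ and
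$|\delta\psi_h|<\sigma M$. Work on the maximal subinterval on which
\begin{equation}
\osc v<\sigma^{3/4}M,\qquad|\delta\psi_h|<M.
\label{eq:bootstrap2}
\end{equation}
There $\delta\hat x_a=O(M)$. Also
$\delta\hat x_a=v_i+O(\osc v+\beta\sigma^{3/4}\max_j|v_j|)$ for $i\in I_a$.
Hence $\max_j|v_j|=O(M)$.

Equations \eqref{eq:split} and \eqref{eq:centers}--\eqref{eq:gauge} are
identities between smooth functions of the state, so we may differentiate them
along $v$. Their exponentially small remainders are sums of products of four
kinds of factors.
\begin{itemize}[leftmargin=2em]
\item Positive weights, their sums and integrals, and reciprocals of these.
Their logarithmic variations are $O(\beta M)$.
\item Differences within a cluster. These were bounded by $\sigma^{3/4}$, and
their variations are $O(\beta\sigma^{3/4}M)$ by \eqref{eq:bootstrap2}.
\item Sampling errors in $\mathcal T_{ab}$, which are less than $\sigma^2$ in
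$C^1$.
\item Functions bounded in $C^1$ by a power of $\beta$.
\end{itemize}
The variation of each such remainder therefore obeys the original bound,
multiplied by $\beta^CM$.

Differentiating \eqref{eq:split} and using \eqref{eq:degrees} and
\eqref{eq:cohesion} gives, in the time $t$,
\[
\dot v_i=\sum_{j\in I_a}\frac{W_{ij}}{Z_i}(v_j-v_i)+O(\beta\Lambda^{32}\sigma M).
\]
Since $M$ is nondecreasing, Lemma~\ref{lem:mixing} gives
$\osc v\le\Lambda^{57}\sigma M$.

Next differentiate \eqref{eq:hub}. We have $\delta\nu_h=O(\beta M)\nu_h$, and
$\nu_h\psi_h'$ is negligible. The derivative of the main term in $\xi$ is
$O(|\psi_h|)$. So $\nu_h\,\delta\psi_h'$ is a uniformly negative definite
matrix applied to $\delta\psi_h$, plus a negligible multiple of $M$. Hence
$\delta\psi_h$ is a negligible multiple of $M$. Both bounds in
\eqref{eq:bootstrap2} are improved, so they persist.

It follows that, up to a negligible multiple of $M$, $\delta V$ is the
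variation of the function
$\bigl((1+\lambda\theta_b)^{-1}P(\gamma g_b)^{-1}\sF_b^\beta\bigr)_b$ evaluated
at $\psi=0$. This is a function of $\xi$ alone. By \eqref{eq:laplace} and
Proposition~\ref{prop:program}(ii), it is within $2\varepsilon_1$ of $F$ in
$C^1$ for large $\beta$. Thus $\delta V=DF(\xi)\delta\xi+O(\varepsilon_1M)$.
Differentiating \eqref{eq:gauge} gives $\delta\Theta=O(\lambda\varepsilon_1M)$,
and then \eqref{eq:variation}, since
$(\gamma^{-1}\delta\gamma)'=\delta\Theta$.
\end{proof}

\section{Proofs of trapping, universality, and chaos}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Work on the interval on which $|y|\le1$, $|z|\le1$, and $|\sd|\le\frac12$. For
the exact field \eqref{eq:controller} we have $\phi'=1$, $z'=0$, and
\begin{align*}
(|c|-1)'&=-|c|(1+|c|)(|c|-1),\\
(\hat z_\alpha-z_\alpha)'&=-(\hat z_\alpha-z_\alpha),\\
(\mathsf p_\alpha-\cos\phi)'&=-(\mathsf p_\alpha-\cos\phi)+(|c|-1)(\cos\phi-\sin\phi),\\
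(\mathsf q_\alpha-z_\alpha\sin\phi)'&=-(\mathsf q_\alpha-z_\alpha\sin\phi)
+(|c|\hat z_\alpha-z_\alpha)(\cos\phi+\sin\phi).
\end{align*}
Together with $v'=-v$ and $w'=-\Sigma w$, this has the form
$\sd'=\mathsf A(\xi)\sd$. The matrix $\mathsf A$ is smooth, bounded, and block
triangular, with uniformly negative definite diagonal blocks. After weighting
the blocks by suitable constants, it is uniformly negative definite. So
\eqref{eq:reduced} gives $|\sd|=O(\varepsilon_1)$.

When $\sd=0$, the field $F$ takes opposite values on twins, and twins have
equal real parts. In general, \eqref{eq:theta} therefore gives
\[
\sum_b\theta_b\,g_b(\rho\wedge F_b)=O(|\sd|+\varepsilon_1).
\]
Now evaluate $\sum_bg_b(\xi_b\wedge F_b)$ at $\sd=0$. The $\cZ$-component of
$\xi$ agrees on twins, so its contribution cancels. The twins storing $y$, $c$,
and $\hat z$ contribute nothing further, because their remaining displacement
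is parallel to their velocity. What is left is
\[
\sum_\alpha(\mathsf p_\alpha\mathsf q_\alpha'-\mathsf q_\alpha\mathsf p_\alpha')\Omega_\alpha
=\sum_\alpha z_\alpha(\cos^2\phi+\sin^2\phi)\Omega_\alpha=z.
\]
Thus \eqref{eq:drift} becomes $z'=\lambda(-z+O(\varepsilon_1))$, and $|z|$
cannot reach $1$. Finally $y'=X_1(y)+O(\varepsilon_1)$ points inward on
$|y|=1$, so $|y|$ cannot reach $1$ either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose a polynomial field $X_1$ within $\varepsilon/2$ of $X$ on $B$ that still
points inward on $\partial B$. In Proposition~\ref{prop:reduction}, give one
distinguished copy the field \eqref{eq:controller} with this $X_1$. Give the
other copies \eqref{eq:controller} with $X_1(y)=-y$. Choose the balls $\cD$ as
in Lemma~\ref{lem:trap}, and then choose $\varepsilon_1$ small.

Let $\xi_0$ have $\phi=0$, $z=0$, and $\sd=0$ in every copy, with $y=y_0$ in
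the distinguished copy and $y=0$ in the others. Let $U$ be a sufficiently small
neighborhood of $\iota(\xi_0)$. By Lemma~\ref{lem:trap}, no copy ever reaches
$\partial\cD$. The estimates of Proposition~\ref{prop:reduction} therefore hold
for all time. In the distinguished copy, $y$ stays in $B$ and
$y'=X_1(y)+O(\varepsilon_1)$.

If $b^\pm$ are the twins storing $y_k$, choose $i_k\in I_{b^+}$ and
$j_k\in I_{b^-}$. By \eqref{eq:tokens},
\[
\im(x_{i_k,1}\bar x_{j_k,1})=2\lambda\rho_1y_k+O(\lambda\varepsilon_1).
\]
With $L=(2\lambda\rho_1)^{-1}$ and $\varepsilon_1$ small, this proves
\eqref{eq:simulation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let $\mathsf M$ be the mapping torus of the toral automorphism
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its suspension
flow has no zeros. There is a global frame in which the derivative of that flow
is $\operatorname{diag}(\e^{\nu_0\tau},\e^{-\nu_0\tau},1)$, with $\nu_0>0$. In
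particular $\mathsf M$ is parallelizable, so its normal bundle in Euclidean
space is stably trivial. For some $m$, the product of $\mathsf M$ with a closed
$(m-3)$-ball therefore embeds in the interior of $B\subset\R^m$. On this tube
let $X$ be the product of the suspension field and the field $-\mathrm{id}$.
Extend $X$ smoothly to $B$, pointing inward on $\partial B$.

Repeat the preceding proof with $y_0$ in the interior of the tube, with $X_1$
within $\varepsilon/2$ of $X$ in $C^1(B)$, and with $\varepsilon$ small. The
curve $y$ then stays in the tube.

\emph{No equilibrium is approached.} A trajectory accumulating at an
equilibrium spends arbitrarily long intervals arbitrarily close to it. On such
intervals the continuous function $\Psi$ is nearly constant, so $y$ stays in a
ball of radius $2\varepsilon$. For small $\varepsilon$ this contradicts
$|y'-X(y)|\le\varepsilon$, because $X$ is continuous and has no zero in the
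compact tube. A continuous function that is monotone along a trajectory is
constant on its $\omega$-limit set. Here that set is nonempty and consists of
nonconstant trajectories, so no such function is strictly monotone along all of
them.

\emph{Expansion.} For a solution of the variational equation, let $\alpha$ be
the expanding frame component of $\delta y$ in the distinguished copy. Let
$\mathsf r$ collect all remaining components of $\delta y$, $\delta\phi$,
$\delta z$, $\delta\sd$, and $\gamma^{-1}\delta\gamma$ in all copies. Measure
$\delta\sd$ in the weighted norm from the proof of Lemma~\ref{lem:trap}.

For the exact equations, with $X$ in place of $X_1$ and at $\sd=0$, the
component $\alpha$ grows at rate $\nu_0$ and $|\mathsf r|$ does not increase.
Along our trajectories $\sd=O(\varepsilon_1)$. If $\varepsilon_1$ is small
enough, \eqref{eq:reduced} and \eqref{eq:variation} therefore give, almost
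everywhere,
\[
\alpha'\ge\nu_0\alpha-C\varepsilon M,\qquad
|\mathsf r|'\le C\varepsilon M,\qquad
M(\tau)\le C\max_{[0,\tau]}(|\alpha|+|\mathsf r|),
\]
with $C$ independent of $\varepsilon$.

Choose $\zeta$ with $\alpha=1$ and $\mathsf r=0$. After shrinking $U$, every
$x\in U$ has a tangent vector close to $D\iota(\xi_0)\zeta$ with
$\alpha>\frac12>|\mathsf r|$. As long as $\alpha$ increases and
$|\mathsf r|<\alpha$, we have $M\le2C\alpha$. For small $\varepsilon$ this
gives $\alpha'\ge\nu_0\alpha/2>|\mathsf r|'$. Both conditions thus persist, and
$\alpha(\tau)\ge\frac12\e^{\nu_0\tau/2}$. At fixed $\beta$ and $n$, the
derivative of $x\mapsto\xi$ is bounded along these trajectories. This proves
\eqref{eq:expansion} with $\nu=\nu_0/(2t_*)$.

\emph{Entropy.} Kozlovski's theorem \citep{kozlovski} states that a $C^\infty$
map $f$ of a compact manifold has topological entropy
\[
\lim_{k\to\infty}\frac1k\log\int\|(Df^k)^\wedge\|\,\mathrm d\mathrm{vol},
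\]
where $(Df^k)^\wedge$ is the induced map on the full exterior algebra. Apply it
to $f=\varphi_1$. Since $U$ has positive volume, \eqref{eq:expansion} shows
that the entropy is at least $\nu$.
\end{proof}

\end{document}
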